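\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Extremal independence by doubling the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A short proof of the theorem in\\
``Extremal independence old and new'' by Kirstin~Strokorb}
\maketitle

\begin{abstract}
Strokorb proved that extremal independence in the sense of Engelke and Hitz
coincides with traditional extremal independence. This note derives her theorem
from one observation. Doubling the threshold of the conditioning variable
doubles all other variables in law, so a variable that is independent of it has
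the same law as its double and must vanish. The proof is self-contained and uses
independence from only one event for each conditioning index.
\end{abstract}

The graphical models of Engelke and Hitz \cite{eh} are built from an
\emph{exponent measure}, that is, a Borel measure $\Lambda$ on
$\cE=[0,\infty)^d\setminus\{\bm 0\}$ which gives mass one to each set
$\cL^k=\{\bm y\in\cE: y_k>1\}$ and is \emph{homogeneous}:
\[
  \Lambda(tS)=t^{-1}\Lambda(S)
  \qquad\text{for $t>0$ and Borel sets $S$ bounded away from $\bm 0$.}
\]
Let $\bm Y^k$ have law $\Lambda(\,\cdot\,\cap\cL^k)$. This is the associated
multivariate Pareto vector $\bm Y$ conditioned on $Y_k>1$. No density is
assumed, and any of the faces
\[
  \cE^I=\{\bm y\in\cE: y_i>0 \text{ precisely for } i\in I\},
  \qquad \emptyset\neq I\subset\{1,\dots,d\},
\]
may carry mass. Fix a partition of $\{1,\dots,d\}$ into nonempty sets $A$ and
$C$. The \emph{new notion of extremal independence},
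$\bm Y_A\perp_e\bm Y_C$, asks that
\[
  \bm Y^k_A\ci\bm Y^k_C\qquad\text{for every } k\in\{1,\dots,d\}.
\]
The \emph{traditional notion}, recalled below, restricts the faces that
$\Lambda$ may charge. The following result is due to Strokorb \cite{s}.

\paragraph{Theorem.} \textit{For every exponent measure, $\bm Y_A\perp_e\bm Y_C$
holds if and only if the components in $A$ and $C$ are extremally independent in
the traditional sense.}

\bigskip

The substance lies in ``new $\Rightarrow$ old''. The proof in \cite{s} matches a
factorization for $k\in A$ with one for $k\in C$, deduces a product formula for
the mass of upper orthants, contradicts homogeneity, and then repeats the
argument in the lower-dimensional margins. Engelke, Ivanovs and Strokorb
\cite[Proposition~5.1]{eis} replace homogeneity by explosion of $\Lambda$ at the
origin. They test independence on all charged product sets bounded away from the
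origin, and their Theorem~4.1 and Remark~4.2 reduce these tests to the ones
above. As I recall their argument (I have not rechecked its details), it
factorizes the joint tail of two coordinates and lets the conditioning threshold
tend to zero. Bai and Routh \cite[Theorem~1.2 and Lemma~3.6]{br} relate both
notions to independence of Poisson point processes. These two later papers also
cover inhomogeneous measures, about which nothing is claimed here.

The proof below works with the single probability law of $\bm Y^k$ and rests on
one line, identity~\eqref{eq:double}. Its first half is the familiar threshold
stability of multivariate Pareto laws, see \cite{rt}. A related interplay between
scaling and product form appears in Heffernan and Resnick \cite{hr}, who
characterize the conditioned limit measures that are products. The lemma and the
direction ``old $\Rightarrow$ new'' follow the ideas of \cite{s} and are proved
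here for completeness.

\bigskip

To state the traditional notion in all the forms given in \cite{s}, call an index
set \emph{mixed} if it meets both $A$ and $C$. Let $\Lambda_I$ be the $I$-margin
of $\Lambda$, write $\Lambda(\bm x)=\Lambda(\bm y\not\leq\bm x)$ and
$\Lambda_I(\bm x_I)=\Lambda(\bm y_I\not\leq\bm x_I)$, and put
\[
  \cM=\{\bm y\in\cE:\bm y_A\neq\bm 0,\ \bm y_C\neq\bm 0\}.
\]

\paragraph{Lemma/Definition.} \textit{Traditional extremal independence means any
one of the following conditions, each of which is equivalent to $\Lambda(\cM)=0$.}
\begin{itemize}
  \itemsep0mm
  \item[(i)] \textit{$\Lambda(\cE^I)=0$ for every mixed $I$.}
  \item[(ii)] \textit{$\Lambda(\bm x)=\Lambda_A(\bm x_A)+\Lambda_C(\bm x_C)$ for
    every $\bm x>\bm 0$.}
  \item[(iii)] \textit{$\Lambda_I((0,\infty)^I)=0$ for every mixed $I$.}
\end{itemize}

\begin{proof}[Proof of Lemma]
As $I$ runs through the mixed sets, the faces $\cE^I$ have union $\cM$, and so do
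the sets $\{\bm y_I>\bm 0\}$. This settles (i) and (iii). For $\bm x>\bm 0$, the
sets $\{\bm y_A\not\leq\bm x_A\}$ and $\{\bm y_C\not\leq\bm x_C\}$ have finite
measure and union $\{\bm y\not\leq\bm x\}$, so (ii) says that their intersection
is always null. These intersections lie in $\cM$, and those with
$\bm x=(1/n,\dots,1/n)$, $n\geq1$, cover it.
\end{proof}

\begin{remark}
Allowing $\bm x\geq\bm 0$ in (ii) changes nothing: if $x_k=0$, both sides are at
least $\Lambda(y_k>0)=\infty$.
\end{remark}

\begin{proof}[Proof of Theorem]
For $k\in A$, the definition of $\bm Y^k$ gives
\begin{equation}\label{eq:null}
  \PP(\bm Y^k_C\neq\bm 0)=\Lambda(\cM\cap\cL^k).
\end{equation}

``Old $\Rightarrow$ new'': If $\Lambda(\cM)=0$ and $k\in A$, then $\bm Y^k_C$ is
almost surely constant by \eqref{eq:null}, hence independent of $\bm Y^k_A$. The
case $k\in C$ is symmetric.

``New $\Rightarrow$ old'': Let $k\in A$ and $Z=\|\bm Y^k_C\|$, in any norm. For
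every $s>0$,
\begin{equation}\label{eq:double}
  \tfrac12\,\PP(Z>s)\;=\;\PP(Y^k_k>2,\ Z>2s)\;=\;\tfrac12\,\PP(Z>2s).
\end{equation}
The first equality is $\frac12\Lambda(S)=\Lambda(2S)$ for
$S=\{y_k>1,\ \|\bm y_C\|>s\}$. The second is independence, as
$\PP(Y^k_k>2)=\Lambda(2\cL^k)=\frac12$. Thus the law of $Z$ charges no interval
$(s,2s]$. Countably many of these cover $(0,\infty)$, so $Z=0$ almost surely. By
\eqref{eq:null}, the set $\cM\cap\cL^k$ is null for each $k\in A$, and by
homogeneity so is
$\cM=\bigcup_{k\in A}\bigcup_{n\geq1}n^{-1}(\cM\cap\cL^k)$.
\end{proof}

\begin{remark}
The converse treats all faces at once. It needs no second factorization, no
passage to margins, no further test sets, no tail estimate and no appeal to
explosion at the origin. It also uses only a small part of the hypothesis: the
vectors $\bm Y^k$ with $k\in C$ never appear, and for $k\in A$ the vector
$\bm Y^k_A$ enters through a single event. Hence both notions of extremal
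independence are equivalent to the formally weaker condition that, for each
$k\in A$, the event $\{Y^k_k>2\}$ is independent of $\|\bm Y^k_C\|$.
\end{remark}

\end{document}
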